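# Extending Learnable Classes to Prescribed Learnable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** An r.e. class is prescribed learnable if it can be learnt with respect to each of its numberings. Jain, Stephan and Ye found a behaviourally correct learnable class which has no prescribed learnable superclass. The present work asks whether such an obstacle belongs to the learning problem or only to the coding of its languages. To this end, every language is *padded*, that is, joined with one fixed r.e. set, which tells a learner nothing. It is shown that after padding with the halting problem, every vacillatorily learnable class has a prescribed vacillatorily learnable superclass. For behaviourally correct learning the answer is given by a new criterion, *decidably correct learning*, where almost all conjectures have to lie in a recursive set of correct indices. A class meets this criterion iff its padded languages occur as non-maximal members of one prescribed behaviourally correct learnable class. The criterion lies strictly between vacillatory and behaviourally correct learning and covers the example of Jain, Stephan and Ye. Pads which give these extensions exist in exactly the high r.e. degrees. Without padding, a class containing $\mathbb N$ has a prescribed learnable superclass only if it is explanatorily learnable.

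## 1 Introduction

In Gold's model of inductive inference [9], a learner reads the elements of a language and tries to name the language in some hypothesis space. Angluin [2] and Lange and Zeugmann [16] studied hypothesis spaces fitted to the class to be learnt. Jain, Stephan and Ye [13] considered the situation where the learner has no say in how the hypotheses are numbered. They call an r.e. class *prescribed learnable* if it has a learner for each of its numberings.

A class which fails this requirement might be repaired by adding languages. The learner then has more to learn, but the hypothesis space also has more to list, and this limits how awkward it can be. When the learner may choose the numbering, such a repair is always possible. This is the content of the prudence theorems for explanatory [8], vacillatory [11] and behaviourally correct learning [13, Theorem 17]. For prescribed learning it is not always possible: some behaviourally correct learnable class has no prescribed behaviourally correct learnable superclass [13, Corollary 14].

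We ask whether an obstacle of this kind is a property of the learning problem at all. Suppose that one fixed r.e. set is attached to every language of a class. The learner could have generated the additional data by itself, so the learning problem is the same as before. Which classes can be repaired after this change, and which set has to be attached?

The closest earlier work besides [13] comes from the theory of numberings. Selivanov [20] and Goncharov [10] built families whose numberings are forced to follow the enumeration of the builder. Ambos-Spies, Badaev and Goncharov [1] brought this subject into inductive inference. Among other examples, they constructed a class which is not explanatorily learnable although all its numberings are equivalent. The idea of holding an opponent's index by temporary private elements is taken from this tradition. Here the languages are given in advance, the class is arbitrary, and all sets added by the construction have to be learnt as well.

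The formal setting is as follows.

**Remark 1.** Recursion-theoretic notation follows Soare [21]. In particular, $W_0,W_1,\ldots$ and $\varphi_0,\varphi_1,\ldots$ are acceptable numberings, $K$ is the halting problem and an r.e. set $A$ is *high* if $A'\equiv_T K'$. A *language* is an r.e. set and a *class* is a nonempty set of languages. A *numbering* $H$ of a class is a uniformly r.e. family $H_0,H_1,\ldots$ which lists exactly its members. An *r.e. class* is a class with a numbering. Unless another enumeration is specified, $H_{c,s}$ is the part of $H_c$ enumerated within $s$ steps and is a subset of $[0,s]=\{0,\ldots,s\}$; the same applies to other r.e. sets. The words "maximal" and "greatest" refer to inclusion.

The set $A\oplus B=\{2x:x\in A\}\cup\{2x+1:x\in B\}$ has *left half* $A$ and *right half* $B$. The letters $\rho,\sigma,\tau$ denote finite sequences of numbers and pause symbols $\#$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $A$ if $\mathrm{content}(\sigma)\subseteq A$. A *text* $T$ for $L$ is an infinite sequence with content $L$. Its prefix of length $r$ is $T[r]$.

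**Definition 2.** A *learner* is a recursive function $M$ from finite sequences to numbers. It learns a class $\mathcal L$ with respect to a hypothesis space $H$

- *behaviourally correctly* [5] if, for every $L\in\mathcal L$ and every text $T$ for $L$, $H_{M(T[r])}=L$ for almost all $r$;
- *vacillatorily* [4] if, in addition, it outputs only finitely many different indices on each such text;
- *explanatorily* [9] if, in addition, it converges to one index on each such text.

If no hypothesis space is named, $W_0,W_1,\ldots$ is meant.

The learner $M$ learns $\mathcal L$ *decidably correctly* if, for every $L\in\mathcal L$ and every text $T$ for $L$, there is a recursive set $Q\subseteq\{e:W_e=L\}$ with $M(T[r])\in Q$ for almost all $r$.

No method for finding $Q$ is required. If $Q$ has to be a singleton or a finite set, one obtains explanatory or vacillatory learning. If $Q$ may be any r.e. set, one obtains behaviourally correct learning, by part (b) of the next remark.

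**Remark 3.** The following facts will be used.

(a) If $M$ learns $L$ behaviourally correctly with respect to $H$, then there is a *locking sequence* [3], that is, a $\rho$ over $L$ with $H_{M(\rho\tau)}=L$ for all $\tau$ over $L$. If $M$ converges on all texts for $L$, then there is a *stabilizing sequence* [8], that is, a $\rho$ over $L$ with $M(\rho\tau)=M(\rho)$ for all $\tau$ over $L$.

Similarly, if $M$ learns $L$ decidably correctly, then there are a $\rho$ over $L$ and a recursive set $Q$ of indices of $L$ such that $M(\rho\tau)\in Q$ for all $\tau$ over $L$. Otherwise one could build, by finite extensions, a text for $L$ on which $M$ leaves each of the countably many candidates $Q$ infinitely often.

(b) Every behaviourally correct learnable class $\mathcal L$ has a behaviourally correct learner $M$ for which $W_{M(\sigma)}$ depends only on the content and the length of $\sigma$; see [14] and the proof of [13, Theorem 17]. For finite $C$, let $V(C,t)$ be the set conjectured on the ascending list of $C$ followed by $t$ pauses. These sets are uniformly r.e. By (a), every $L\in\mathcal L$ has a finite subset $D$ and a number $t_0$ such that
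$$V(C,t)=L\quad\text{whenever } D\subseteq C\subseteq L\text{ and }t\ge t_0. \tag{1}$$

(c) Every explanatorily learnable class is contained in an r.e. class which is explanatorily learnable with respect to one of its numberings [8]. The same holds for vacillatory learning [11]. An explanatorily learnable r.e. class is explanatorily learnable with respect to each of its numberings [13, Theorem 9].

(d) For every $\Sigma^0_2$ set $X$ there is a co-r.e. set $A$ of pairs such that each $a\in X$ has exactly one $u$ with $(a,u)\in A$ and each $a\notin X$ has none. Indeed, take a recursive $g$ such that $a\in X$ iff $W_{g(a)}$ is finite, and let $(a,u)\in A$ iff $u$ is least with $W_{g(a),u}=W_{g(a)}$.

**Definition 4.** Let $I$ stand for "vacillatorily" or "behaviourally correct". An r.e. class is *prescribed $I$ learnable* [13] if it is $I$ learnable with respect to each of its numberings. A class, r.e. or not, is *$I$ extendable* if it is contained in a prescribed $I$ learnable r.e. class.

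For an r.e. set $S$, called the *pad*, let $\mathcal L\oplus S=\{L\oplus S:L\in\mathcal L\}$. An r.e. set $S$ is called *major* if $S\subseteq K$ and $S$ contains almost all elements of every recursive subset of $K$.

Thus $K$ itself is major. The major sets with $K-S$ infinite are the major subsets of $K$ in the sense of Lachlan [15].

**Remark 5.** Under each criterion of Definition 2, $\mathcal L$ is learnable iff $\mathcal L\oplus S$ is. Texts can be translated in both directions because $S$ is r.e. Indices can be translated in both directions by strictly increasing recursive functions, and these map recursive sets to recursive sets.

Extendability, in contrast, depends strongly on the pad. Corollary 7 shows that a class containing $\mathbb N$ is extendable only if it is explanatorily learnable. Theorem 11 shows that $\mathcal L\oplus K$ is vacillatorily extendable for *every* vacillatorily learnable $\mathcal L$. So, up to padding, the prudence theorem of Jain and Sharma [11] holds for prescribed learning. Theorem 16 shows that, up to padding, the decidably correct learnable classes are exactly the classes consisting of non-maximal members of a prescribed behaviourally correct learnable class. In particular, padding removes the obstacle found in [13], while no pad helps for the class of finite extensions of $K$. Theorem 19 determines the degrees of the pads which work.

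The characterization in Theorem 16 does not cover maximal members, and Example 18 shows that it fails for them. The learners below use finitely much advice about the numbering; uniform learning in the sense of [13] is not treated.

## 2 Classes with a Greatest Language

Below a language which is not high, prescribed behaviourally correct learning gains nothing over explanatory learning. The proof discards superfluous indices, as in Friedberg's construction [7].

**Theorem 6.** *Let $\mathcal F$ be prescribed behaviourally correct learnable and let $Z\in\mathcal F$ be not high. Then $\{Y\in\mathcal F:Y\subseteq Z\}$ is explanatorily learnable.*

**Proof.** By Martin's theorem [19], no $Z$-recursive function dominates all recursive functions. Hence there is a recursive $g$ with
$$Z\cap[0,s]\subseteq Z_{g(s)}\quad\text{for infinitely many }s. \tag{2}$$
Let $F$ be a numbering of $\mathcal F$. Choose $A$ by Remark 3(d) for the $\Sigma^0_2$ set $\{a:\forall b<a\,[F_b\ne F_a]\}$.

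The set $H_{\langle a,u\rangle}$ copies $F_a$ stage by stage. Suppose that at some stage $s$ the pair $(a,u)$ has been enumerated into the complement of $A$ and $F_{a,s}\subseteq Z_{g(s)}$. Then $H_{\langle a,u\rangle}$ stops copying and becomes $Z$. Thus $H$ is a numbering of $\mathcal F$. If $F_a\subseteq Z$ and $(a,u)\notin A$, such a stage exists by (2). So every proper subset of $Z$ in $\mathcal F$ has exactly one $H$-index.

Let $N$ learn $\mathcal F$ behaviourally correctly with respect to $H$. It learns these proper subsets explanatorily. Let $\rho$ be a locking sequence for $N$ on $Z$; then none of these subsets includes $\mathrm{content}(\rho)$. An explanatory learner copies $N$ until all of $\mathrm{content}(\rho)$ has appeared and outputs a fixed index of $Z$ from then on. □

Together with Remark 3(c), this turns the single example of [13, Corollary 14] into a characterization.

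**Corollary 7.** *Let $\mathcal L$ have a greatest member which is not high, for example $\mathbb N$. Then $\mathcal L$ is behaviourally correct extendable iff it is vacillatorily extendable iff it is explanatorily learnable.*

## 3 Vacillatory Learning

In Theorem 6 an index is discarded at a moment when everything it has enumerated is known to lie in $Z$. Padding with $K$ allows one to prevent such moments. A set $F_i$ receives private elements which are not yet in $K$. An index of the prescribed numbering which has enumerated one of them has to follow $F_i$. The element enters $K$ only after the index has picked up a later one.

**Remark 8.** Let $R$ and $R'$ be r.e. sets of pairs. Every r.e. set is reducible to $K$ by a strictly increasing recursive function. So there are one-one recursive functions $p,q$ with disjoint recursive ranges such that
$$p(n,i,s)\in K\iff s<|W_n|\ \text{ or }\ (n,i)\in R,$$
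$$q(i,s)\in K\iff (i,s)\in R'.$$
The numbers $p(n,i,s)$ and $q(i,s)$ are called *labels* of *date* $s$. Let
$$P_{n,i}=\{p(n,i,s):n\le s\text{ and }i\le|W_{n,s}|\}.$$
If $S$ is major, then
$$\text{for each }n,\quad P_{n,i}\subseteq S\text{ for almost all }i. \tag{3}$$
Indeed, if $W_n$ is finite, then $P_{n,i}=\emptyset$ for $i>|W_n|$. If $W_n$ is infinite, then the disjoint union $\bigcup_iP_{n,i}$ is a recursive subset of $K$.

**Proposition 9.** *Let $\mathcal F$ be an r.e. class and $F_0,F_1,\ldots$ a uniformly r.e. family of members of $\mathcal F$. Assume for all $(n,i)\notin R$ that the right half of $F_i$ includes $P_{n,i}$, and that no other member of $\mathcal F$ has an element of $P_{n,i}-K$ in its right half. Then for every numbering $H$ of $\mathcal F$ there are an $n$ with $W_n$ infinite and a partial-recursive $f$ such that $f(i)$ is defined and $H_{f(i)}=F_i$ whenever $(n,i)\notin R$.*

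**Proof.** By the recursion theorem there is an $n$ such that $W_n$ is enumerated by the following procedure, which also defines $f$. Round $w=0,1,\ldots$ treats $i=0,\ldots,w$ in turn and then puts $w$ into $W_n$. The treatment of $i$ ends at once when $(n,i)$ appears in a parallel enumeration of $R$. Apart from that, it has two steps.

- If $i=w$, find a $c$ such that the right half of $H_c$ contains a label from $P_{n,i}$ of date at least $w$, and let $f(i)=c$.
- Wait until $f(i)$ is defined, the right half of $H_{f(i)}$ shows a label from $P_{n,i}$ of date at least $w+1$, and both $H_{f(i),w}\subseteq F_i$ and $F_{i,w}\subseteq H_{f(i)}$ are verified.

Suppose that the treatment of some $i$ in round $w$ never ends. Then $(n,i)\notin R$ and $|W_n|=w\ge i$. So $P_{n,i}$ contains labels of all sufficiently large dates, and those of date at least $w$ are outside $K$.

If $i=w$, the first step succeeds because $F_i$ has an $H$-index. If $i<w$, the second step was completed in round $w-1$. In both cases the right half of $H_{f(i)}$ contains an element of $P_{n,i}-K$. Thus $H_{f(i)}=F_i$ and the waiting ends, a contradiction.

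So all rounds end and $W_n$ is infinite. For $(n,i)\notin R$, the inclusions verified in the rounds $w\ge i$ give $H_{f(i)}=F_i$. □

Numberings of the class of all r.e. sets can be very poor hypothesis spaces [12]. A first consequence of Proposition 9 is that another class has only good numberings, as far as padded languages are concerned.

**Corollary 10.** *There is an r.e. class such that for each of its numberings $H$ there is a recursive $g$ with $H_{g(a)}=W_a\oplus K$ for all $a$.*

**Proof.** Let $R=\{(n,\langle a,m\rangle):n\ne m\}$ and $R'=\emptyset$. Let the class consist of the sets $F_{\langle a,m\rangle}=W_a\oplus(K\cup P_{m,\langle a,m\rangle})$. Given $H$, take $n$ and $f$ from Proposition 9. As $W_n$ is infinite, all $P_{n,i}$ are subsets of $K$. So $g(a)=f(\langle a,n\rangle)$ is as required. □

This class is not learnable. The work in the next theorem, and in Theorem 15, is to keep the extension learnable.

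**Theorem 11.** *If $S$ is major and $\mathcal L$ is vacillatorily learnable, then $\mathcal L\oplus S$ is vacillatorily extendable.*

**Proof.** By Remark 3(c), assume that $\mathcal L$ has a numbering $L_0,L_1,\ldots$ and a vacillatory learner with respect to it. Let $M(\sigma)$ be the largest output of this learner on prefixes of $\sigma$. On every text for a language in $\mathcal L$, $M$ converges to an upper bound for the least index of that language.

Let $b(a)$ be the value of $M$ on the first stabilizing sequence for $M$ on $L_a$, in a fixed recursive list of all sequences. Then $b$ is total and $K$-recursive. The value $b(a)$ depends only on the set $L_a$ and bounds its least index. Choose $A$ by Remark 3(d) for $\{a:a\le b(a)\}$.

Call $i=\langle a,u,m\rangle$ *alive* if $(a,u)\in A$ and $m\le a$. This is a co-r.e. condition. Use the labels given by $R=\{(n,\langle a,u,m\rangle):n>m\}$ and $R'=\emptyset$. For $i=\langle a,u,m\rangle$ let
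$$F_i=\begin{cases}L_a\oplus(S\cup P_{0,i}\cup\dots\cup P_{m,i})&\text{if $i$ is alive;}\\ L_a\oplus(S\cup P_{0,i}\cup\dots\cup P_{m,i}\cup\{q(i,0)\})&\text{otherwise.}\end{cases}$$
Then $\mathcal F=(\mathcal L\oplus S)\cup\{F_0,F_1,\ldots\}$ is an r.e. class satisfying the assumptions of Proposition 9. Let $H$ be any numbering of $\mathcal F$ and take $n$ and $f$ from that proposition.

Call $Y\in\mathcal F$ *marked* if its right half contains some $q(i,0)$. As $q(i,0)\notin K$, this implies $Y=F_i$. Call $Y$ *tracked* if $Y=F_i$ for an alive $i=\langle a,u,m\rangle$ with $m\ge n$. In this case $Y=H_{f(i)}$.

First it is shown that almost all members of $\mathcal F$ are marked or tracked. By (3) there is an $a^*\ge n$ such that $P_{0,i}\cup\dots\cup P_{n,i}\subseteq S$ for all $i=\langle a,u,m\rangle$ with $a\ge a^*$. Least indices satisfy $a\le b(a)$. So every unmarked $Y$ has the form $L_a\oplus S$ or $F_{\langle a,u,m\rangle}$ with $(a,u)\in A$ and $m\le a$. Only finitely many such sets have $a<a^*$. If $a\ge a^*$, then $\langle a,u,n\rangle$ is alive and
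$$L_a\oplus S=F_{\langle a,u,0\rangle}=\dots=F_{\langle a,u,n\rangle},$$
so $Y$ is tracked in all cases. Let $c_0$ bound the least $H$-indices of the finitely many exceptions.

Next, an upper bound for an $H$-index of $Y\in\mathcal F$ is computed in the limit from any text for $Y$. Let $\theta(v)$ be the maximum of $c_0$ and all $f(i)$ such that $i=\langle a,u,m\rangle$ is alive, $m\ge n$ and $a\le\max\{b(0),\ldots,b(v)\}$. The finite list of these $i$ can be computed with oracle $K$. So $\theta$ is total and $K$-recursive, and hence has a recursive approximation.

If the text shows a label $q(i,0)$ in the right half, take the first index $c$ found such that $H_c$ has this label in its right half. Then $H_c=Y$. As long as no such label appears, run $M$ on the left half of the data and approximate $\theta$ at its current value. For unmarked $Y$ this converges to $\theta(v)$, where the left half of $Y$ is $L_{a'}$ for some $a'\le v$. If $Y$ is tracked through $i=\langle a,u,m\rangle$, then $a\le b(a)=b(a')$ and so $f(i)\le\theta(v)$. If $Y$ is an exception, it has an index which is at most $c_0\le\theta(v)$.

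Finally, such a bound yields a vacillatory learner in the usual way. On input $T[s]$, let the score of $c$ be the greatest $r\le s$ with
$$H_{c,r}\subseteq\mathrm{content}(T[s])\quad\text{and}\quad\mathrm{content}(T[r])\subseteq H_{c,s},$$
or $0$ if there is none. Output an index of highest score among those not exceeding the current bound. Only finitely many indices are output. The scores of correct indices tend to infinity and the score of each incorrect index is bounded. So almost all outputs are correct. □

Case [4] showed that for every $k$, some vacillatorily learnable class cannot be learnt with at most $k$ indices in the limit. Padding does not affect this, so by Theorem 11 there are prescribed vacillatorily learnable classes with the same property. We do not know whether a given bound $k$ can be preserved in the extension.

## 4 Behaviourally Correct Learning

The next result locates the new criterion.

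**Proposition 12.** (a) *Every vacillatorily learnable class and every behaviourally correct learnable class of recursive languages is decidably correct learnable.*

(b) *Let $\mathcal L$ contain a nonrecursive set $X$ and, for each $x\notin X$, a set $Y_x$ with $x\in Y_x\subseteq X\cup\{x\}$. If every finite subset of $X$ is included in almost all $Y_x$, then $\mathcal L$ is not decidably correct learnable.*

**Proof.** (a) The first statement holds because finite sets are recursive. For the second, let $h$ be a one-one recursive function with recursive range and $W_{h(C,t)}=V(C,t)$. Output $h(\mathrm{content}(\sigma),|\sigma|)$ on input $\sigma$. For recursive $L$ and $D,t_0$ as in (1), take $Q=\{h(C,t):D\subseteq C\subseteq L,\ t\ge t_0\}$.

(b) Suppose that $M$ is a decidably correct learner and take $\rho$ and $Q$ for $X$ from Remark 3(a). The set
$$\{x:M(\rho\tau)\notin Q\text{ for some $\tau$ over }X\cup\{x\}\}$$
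is r.e. and disjoint from $X$. It contains every $x\notin X$ with $\mathrm{content}(\rho)\subseteq Y_x$, since $M$ learns $Y_x$. So the complement of $X$ is r.e., a contradiction. □

Some behaviourally correct learnable classes of graphs of recursive functions are not vacillatorily learnable [6]. The class $\{K\cup D:D\text{ finite}\}$ is learnt behaviourally correctly by conjecturing $K\cup\mathrm{content}(\sigma)$, and it falls under (b). Hence the new criterion lies strictly between vacillatory and behaviourally correct learning.

**Theorem 13.** *The non-maximal members of a prescribed behaviourally correct learnable class have a common decidably correct learner.*

**Proof.** Let $\mathcal F$ be the class, $H$ a numbering of it and $N$ a behaviourally correct learner with respect to $H$. Let $X,Z\in\mathcal F$ with $X\subsetneq Z$.

The first step is to show that $\mathcal F-\{X\}$ is an r.e. class. Let $\rho$ be a locking sequence for $N$ on $X$. Call $\tau$ *confirmed* if $\mathrm{content}(\tau)\subseteq H_{N(\rho\tau)}$. This is an r.e. condition. For confirmed $\tau$ let
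$$E_\tau=\begin{cases}Z&\text{if }\mathrm{content}(\tau)\subseteq X;\\ H_{N(\rho\tau)}&\text{otherwise.}\end{cases}$$
These sets are uniformly r.e., because $H_{N(\rho\tau)}=X\subseteq Z$ in the first case. Each $E_\tau$ includes $\mathrm{content}(\tau)$ and belongs to $\mathcal F-\{X\}$.

If $Y\in\mathcal F$ includes $\mathrm{content}(\rho)$, then all long enough prefixes $\tau$ of a text for $Y$ satisfy $H_{N(\rho\tau)}=Y$ and are confirmed. If also $Y\ne X$, then such a $\tau$ is not over $X$, so $E_\tau=Y$.

To cover the other members, let $E'_c$ copy $H_c$ until a stage $s$ with $\mathrm{content}(\rho)\subseteq H_{c,s}$ occurs. At that point, search for a confirmed $\tau$ with $H_{c,s}\subseteq\mathrm{content}(\tau)$ and let $E'_c$ become $E_\tau$. The search succeeds by the previous paragraph. The sets $E_\tau$ and $E'_c$ together list exactly $\mathcal F-\{X\}$.

Thus $\mathcal F$ has a numbering in which $0$ is the only index of $X$. Take a behaviourally correct learner $N'$ for this numbering and a locking sequence $\rho'$ for it on $X$. Let $D=\mathrm{content}(\rho')$, and let $\mathcal U$ be the r.e. collection of finite sets $\{\mathrm{content}(\tau):N'(\rho'\tau)\ne0\}$. Then, for all $Y\in\mathcal F$ with $D\subseteq Y$,
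$$Y\ne X\iff Y\text{ includes a member of }\mathcal U. \tag{4}$$

Now a learner $M$ is defined which does not depend on $X$. Take $V$ for $\mathcal F$ from Remark 3(b). Let $h$ be a one-one recursive function with recursive range and $W_{h(C,r,c,s)}=V(C,r)$. On input $T[s]$, $M$ finds the greatest $r\le s$ such that $C=\mathrm{content}(T[r])$ and $c=N(T[r])$ satisfy $C\subseteq H_{c,s}$. It outputs $h(C,r,c,s)$.

For $X$ as above, enlarge $D$ inside $X$ and choose $t_0$ so that (1) holds for $X$. This preserves (4). For a tuple $(C,r,c,s)$ with $D\subseteq C\subseteq H_{c,s}$ and $r\ge t_0$, search in parallel for evidence that $C\subseteq X$ and for a member of $\mathcal U$ inside $H_c$. By (4), at least one search succeeds. Let $Q$ consist of the values $h(C,r,c,s)$ of those tuples for which the search for $C\subseteq X$ succeeds first. Then $Q$ is recursive, and by (1) it contains only indices of $X$.

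On a text for $X$, the number $r$ chosen by $M$ tends to infinity. So eventually $D\subseteq C$, $r\ge t_0$ and $H_c=X$. The second search then fails, and the output of $M$ lies in $Q$. □

The converse needs a normal form. It provides a family in which a set that comes close to a target language from below has to become that language, and in which coming close is decidable.

**Proposition 14.** *Let $\mathcal L$ be decidably correct learnable. Then there is a family $G_0,G_1,\ldots$ with a recursive enumeration by finite sets $G_{i,0}\subseteq G_{i,1}\subseteq\dots$ having the following property. For every $L\in\mathcal L$ there are a finite set $D$ and an index $a$ with $G_a=L$ such that the set*
$$\Delta=\{(i,s):i\ge a\text{ and }D\subseteq G_{i,s}\subseteq G_a\}$$
*satisfies these conditions:*

- (i) *$\Delta$ is recursive;*
- (ii) *$G_i=G_a$ for all $(i,s)\in\Delta$;*
- (iii) *$(i,0)\in\Delta$ for infinitely many $i$.*

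**Proof.** Let $M$ be a decidably correct learner and take $V$ from Remark 3(b). Call a finite set $B$ *$t$-admissible* if the following holds for $C=B\cap[0,t]$:

- $B\subseteq V(C,t)$;
- for every $\sigma$ over $C$ with $|\sigma|\le t$ there is a $\tau$ over $B$ with $C\subseteq W_{M(\sigma\tau)}$.

This is an r.e. condition on $B$ and $t$.

Let $L\in\mathcal L$ and take $\rho$ and $Q$ from Remark 3(a). Choose $D$ and $t_0$ as in (1), so large that $\mathrm{content}(\rho)\subseteq D\subseteq[0,t_0]$ and $|\rho|\le t_0$. Two observations hold for all $t\ge t_0$.

First, every finite subset of $L$ is included in a $t$-admissible $B\subseteq L$ with $B\cap[0,t]=L\cap[0,t]$. Indeed, $V(L\cap[0,t],t)=L$, and each of the finitely many relevant $\sigma$ has a $\tau$ over $L$ with $W_{M(\sigma\tau)}=L$. So any large enough finite $B\subseteq L$ will do.

Second, for a $t$-admissible $B\supseteq D$ one can decide, uniformly in $B$ and $t$, whether $B\subseteq L$. Let $C=B\cap[0,t]$ and find a $\tau$ over $B$ with $C\subseteq W_{M(\rho\tau)}$. If $M(\rho\tau)\notin Q$, then $\tau$ is not over $L$ and $B\not\subseteq L$. If $M(\rho\tau)\in Q$, then $D\subseteq C\subseteq L$, and so $B\subseteq V(C,t)=L$.

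Now the family is defined, independently of $L$. List without repetition all pairs $(C,t)$ such that $C=B\cap[0,t]$ for some $t$-admissible $B$. The list is infinite by the first observation, and each $t$ occurs in it only finitely often. For the $i$-th pair $(C,t)$, let $B_0$ be the first such $B$ found. Given $B_k$, put $C_k=B_k\cap[0,t]$. Let $B_{k+1}$ be the first $t$-admissible subset of $V(C_k,t)$ found which includes $B_k$ and all elements enumerated into $V(C_k,t)$ within $k$ steps. If there is none, the chain stops. Let $G_{i,0}=B_0$, let $G_{i,s}$ be the last $B_k$ found within $s$ further steps, and let $G_i=\bigcup_sG_{i,s}$.

Return to $L$. Suppose that $t\ge t_0$ and $D\subseteq B_k\subseteq L$. Then $V(C_k,t)=L$, so $B_{k+1}$ exists by the first observation and again lies between $D$ and $L$. Hence the chain is infinite. The sets $C_k$ are eventually constant, so the union of the chain is $L$.

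For every $t\ge t_0$ the pair $(L\cap[0,t],t)$ is listed, and its set $B_0$ satisfies $D\subseteq B_0\subseteq V(L\cap[0,t],t)=L$. Let $a$ be the position of such a pair, so large that all later pairs have $t\ge t_0$. Then $G_a=L$ and (ii) and (iii) hold. Condition (i) follows from the second observation. □

**Theorem 15.** *If $S$ is major and $\mathcal L$ is decidably correct learnable, then $\mathcal L\oplus S$ is behaviourally correct extendable.*

**Proof.** Take the family from Proposition 14. For $j=\langle D,a,e\rangle$, with $D$ given by a canonical index, let $\Delta_j$ be the r.e. set $\Delta$ defined there from $D$ and $a$. Call $j$ a *key for $G_a$* if $\varphi_e$ is the characteristic function of $\Delta_j$ and (ii) and (iii) hold. Every language in $\mathcal L$ has a key. Being a key is a $\Pi^0_2$ property, so there is a recursive $g$ such that $j$ is a key iff $W_{g(j)}$ is infinite. Define the r.e. sets
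$$\begin{aligned}
J_j&=\{i:i<|W_{g(j)}|\text{ and }(i,s)\in\Delta_j\text{ for some }s\},\\
R&=\{(n,i):i\in J_j\text{ for some }j\le n\},\\
R'&=\{(i,s):i\in J_j\text{ and }s<|W_{g(j)}|\text{ for some }j\le i\}.
\end{aligned}$$
If $j$ is not a key, then $J_j$ is finite. If $j$ is a key for $L$, then $G_i=L$ for all $i\in J_j$.

Use the labels given by $R$ and $R'$, and let
$$P_i=\bigcup_nP_{n,i}\ \cup\ \{q(i,s):s\in\mathbb N\}.$$
The sets $P_i$ are pairwise disjoint. Each has only finitely many labels of any given date, and these can be computed. Say that $i$ *reaches* $s$ if all labels in $P_i$ of date less than $s$ are in $S$. Let
$$F_i=\Big(\bigcup\{G_{i,s}:i\text{ reaches }s\}\Big)\oplus(S\cup P_i)$$
and $\mathcal F=\{F_0,F_1,\ldots\}$. This family has the recursive enumeration $F_{i,t}=G_{i,s}\oplus((S_t\cup P_i)\cap[0,t])$, where $s\le t$ is greatest such that all labels in $P_i$ of date less than $s$ are in $S_t$. Three claims describe $\mathcal F$.

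*Claim (a). Let $j$ be a key for $L$. For almost all $i$, if $i$ reaches some $s$ with $(i,s)\in\Delta_j$, then $F_i=L\oplus S$.*

Consider, for all $(i,s)\in\Delta_j$ with $i\ge j$, the label $q(i,s)$ and the labels $p(n,i,s)$ with $n\ge j$. These form a recursive subset of $K$, so almost all of them are in $S$. For the finitely many $n<j$, apply (3). It follows that for almost all $i$, every label in $P_i$ whose date $s$ satisfies $(i,s)\in\Delta_j$ is in $S$.

Let such an $i$ reach $s$ with $(i,s)\in\Delta_j$. Then $G_i=L$, so $(i,s')\in\Delta_j$ for all $s'\ge s$. Hence $P_i\subseteq S$ and $F_i=L\oplus S$. This proves the claim.

Every $i$ reaches $0$. So by (iii), $L\oplus S\in\mathcal F$ whenever $L$ has a key. In particular $\mathcal L\oplus S\subseteq\mathcal F$.

*Claim (b). Every member of $\mathcal F$ has an element which belongs to no other member, or equals $L\oplus S$ for some $L$ with a key.*

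A label in $P_i-S$ occurs only in the right half of $F_i$. If there is no such label, then $F_i=G_i\oplus S$ and $q(i,s)\in K$ for all $s$. By the definition of $R'$, some $j\le i$ is then a key with $i\in J_j$. It is a key for $G_i$, which proves the claim.

*Claim (c). If $L$ has a key, then one can decide in the limit, from any text for any $Y\in\mathcal F$, whether $Y=L\oplus S$.*

Let $j=\langle D,a,e\rangle$ be the key. Say that $Y$ *passes* if its left half includes $D$ but includes no $G_{i,s}$ such that $i\ge a$, $D\subseteq G_{i,s}$ and $(i,s)\notin\Delta_j$. As $\Delta_j$ is recursive, this can be decided in the limit from a text. The set $L\oplus S$ passes.

If $F_i$ passes and $i\ge a$, then $i$ reaches some $s$ with $D\subseteq G_{i,s}$, and necessarily $(i,s)\in\Delta_j$. So by Claim (a), only finitely many members of $\mathcal F$ pass. The set $L\oplus S$ is distinguished from the others among them by the membership of finitely many fixed numbers, which can also be decided in the limit. This proves the claim.

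Now let $H$ be a numbering of $\mathcal F$. Proposition 9 applies and provides $n$ and $f$. On a text $T$ for $Y\in\mathcal F$, a learner $N$ carries out two searches for each $r=0,1,\ldots$, reading more data as needed.

- It finds $i_r$ and $t_r\ge r$ with $\mathrm{content}(T[r])\subseteq F_{i_r,t_r}\subseteq\mathrm{content}(T)$.
- It then finds $c_r$ such that $\mathrm{content}(T[r])\subseteq H_{c_r}$ and, in addition, $c_r=f(i_r)$ or $(n,i_r)\in R$.

The first search succeeds since $Y$ is some $F_i$. The second succeeds with an index of $Y$ if $(n,i_r)\in R$, and with $f(i_r)$ otherwise. The learner $N$ outputs $c_0,c_1,\ldots$ as they are found. It outputs $0$ initially and repeats its last conjecture while searching.

If $Y$ has an element belonging to no other member of $\mathcal F$, then $H_{c_r}=Y$ as soon as $T[r]$ contains this element. Otherwise, by Claim (b), $Y=L\oplus S$ where $L$ has a key $j=\langle D,a,e\rangle$.

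In this case $F_{i_r}=Y$ for almost all $r$. To see this, note that for large $r$ the left half of $F_{i_r,t_r}$ lies between $D$ and $L$, and equals $G_{i_r,s}$ for some $s$ reached by $i_r$. By Claim (a), $F_{i_r}=Y$ unless $i_r$ belongs to a fixed finite set. Furthermore, a fixed $i$ with $F_i\ne Y$ equals $i_r$ only finitely often, since any element of the symmetric difference excludes it from the first search for large $r$.

When $F_{i_r}=L\oplus S$, one has $P_{i_r}\subseteq S$ and hence $G_{i_r}=L$. Consider the class $\mathcal E=\{G_i:(n,i)\in R\}$. It is finite, since each of $J_0,\ldots,J_n$ contributes only finitely many languages. If $L\notin\mathcal E$, then for almost all $r$ one has $(n,i_r)\notin R$ and
$$H_{c_r}=H_{f(i_r)}=F_{i_r}=Y.$$

So $N$ learns all of $\mathcal F$, except possibly the finitely many sets $L\oplus S$ where $L\in\mathcal E$ has a key. The final learner runs the tests of Claim (c) for these sets. When some test currently answers yes, it outputs a fixed $H$-index of the corresponding set; otherwise it copies $N$. This learner learns $\mathcal F$ behaviourally correctly with respect to $H$. □

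**Theorem 16.** *The following are equivalent for every class $\mathcal L$, r.e. or not.*

- (a) *$\mathcal L$ is decidably correct learnable.*
- (b) *Some prescribed behaviourally correct learnable class has all sets in $\mathcal L\oplus K$ as non-maximal members.*
- (c) *Statement* (b) *holds with some r.e. set $S$ in place of $K$.*

*In particular, if $\mathcal L$ has no maximal member, then $\mathcal L\oplus K$ is behaviourally correct extendable iff $\mathcal L$ is decidably correct learnable.*

**Proof.** Clearly (b) implies (c). Theorem 13 and Remark 5 show that (c) implies (a).

Assume (a). The class $\mathcal L^+=(\mathcal L\oplus\emptyset)\cup(\mathcal L\oplus\{0\})$ is decidably correct learnable: use a learner for the first part until the number $1$ appears and one for the second part afterwards. By Theorem 15, $\mathcal L^+\oplus K$ is contained in a prescribed behaviourally correct learnable class $\mathcal F$. The sets $(L\oplus\emptyset)\oplus K$ with $L\in\mathcal L$ are not maximal in $\mathcal F$.

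By Myhill's isomorphism theorem [21], some recursive permutation $\pi$ maps $\emptyset\oplus K$ onto $K$. The map $(A\oplus B)\oplus C\mapsto A\oplus\pi(B\oplus C)$ is induced by a recursive permutation of $\mathbb N$. It therefore preserves inclusion and prescribed learnability, and the image of $\mathcal F$ witnesses (b).

For the last statement, note that if $\mathcal L$ has no maximal member, then no set in $\mathcal L\oplus K$ is maximal in any superclass. □

Proposition 12 and Theorems 15 and 16 now give both kinds of answer to the opening question.

**Corollary 17.** (a) *If $\mathcal L$ is a behaviourally correct learnable class of recursive languages, then $\mathcal L\oplus K$ is behaviourally correct extendable. This applies to the non-extendable class of* [13, Corollary 14].

(b) *There is no r.e. set $S$ for which $\{K\cup D:D\text{ finite}\}\oplus S$ is behaviourally correct extendable.*

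Maximal members cannot be included in Theorem 13. The example uses the same set of compressible numbers as [13, Theorem 15].

**Example 18.** *Some prescribed behaviourally correct learnable class is not decidably correct learnable.*

**Proof.** Let $I_n=\{2^n-1,\ldots,2^{n+1}-2\}$. Let $X$ consist, for all $n$, of the elements of $I_n$ whose plain Kolmogorov complexity is below $0.4n$. This set is r.e. and not recursive [18]. Recall that $X_n\subseteq[0,n]$. For $x\in I_n$ let
$$Y_x=\begin{cases}X&\text{if }x\in X;\\X_n\cup\{x\}&\text{otherwise.}\end{cases}$$
The class $\{Y_0,Y_1,\ldots\}$ is r.e. By Proposition 12(b) it is not decidably correct learnable.

Let $H$ be a numbering of this class and let $c(y)$ be the first index found with $y\in H_{c(y)}$. Suppose that $H_{c(y)}\ne Y_y$. Then $y\in X$ and $H_{c(y)}=X_n\cup\{x\}$ for some $n\ge y$ and $x\in I_n-X$. If $n\ge2$, then $x$ is the only element of $H_{c(y)}$ in $I_n$. So $x$ can be computed from $n$ and $y$ and has complexity $O(\log n)$. As $x\notin X$, this bounds $n$ and hence $y$. After correcting finitely many values of $c$, one has $H_{c(y)}=Y_y$ for all $y$.

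On input $\sigma$, output $c(y)$ for the least $y\in\mathrm{content}(\sigma)-X_{|\sigma|}$, and a fixed index of $X$ if there is none. On a text for $X$ every conjecture is correct. On a text for a finite set $Y_x$ the conjectures converge to $c(x)$. □

## 5 The Degrees of Pads

The halting problem is not the only pad which works, and the pad need not be Turing complete.

**Theorem 19.** *The following are equivalent for an r.e. Turing degree $\mathbf d$.*

- (a) *$\mathbf d$ is high.*
- (b) *$\mathbf d$ contains an r.e. set $S$ such that $\mathcal L\oplus S$ is vacillatorily extendable for every vacillatorily learnable $\mathcal L$.*
- (c) *$\mathbf d$ contains an r.e. set $S$ such that $\mathcal L\oplus S$ is behaviourally correct extendable for every decidably correct learnable $\mathcal L$.*

**Proof.** Assume (a). By Theorems 11 and 15 it suffices to find a major set in $\mathbf d$. The existence of such sets is due to Lerman [17]; a short argument is included.

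Let $A\in\mathbf d$ be r.e. and, by [19], let $\Phi^A$ be a total function dominating all recursive functions. Let $d(x)$ be the largest value among the convergent approximations $\Phi^{A_s}_s(x)$. Then $d\ge\Phi^A$ and $d$ can be approximated from below. Also $d\le_TA$, since $A$ finds a stage at which the computation has become permanent. So $S_0=\{x:x\in K_{d(x)}\}$ is r.e. and $A$-recursive.

Given a recursive $B\subseteq K$, consider the function which maps each $x\in B$ to its time of entry into $K$ and all other $x$ to $0$. It is recursive and hence dominated by $d$. Thus $S_0$ is major. Take a strictly increasing recursive $h$ with $x\in A\Leftrightarrow h(x)\in K$, and let $S=S_0\cup h(A)$. Then $S$ is major and $A$-recursive, and $x\in A$ iff $h(x)\in S$. So $S\in\mathbf d$.

Conversely, let $S$ witness (b) or (c). Let $\mathcal L$ consist of $\mathbb N$ and, for all $a$, the sets $\{\langle a,b\rangle:b\in\mathbb N\}$ and $\{\langle a,b\rangle:b\le|W_a|\}$. Without $\mathbb N$, this class is vacillatorily but not explanatorily learnable [13, Theorem 12]. The same holds with $\mathbb N$, which is recognized by two data with different first components. So $\mathcal L\oplus S$ is behaviourally correct extendable and, by Remark 5, not explanatorily learnable. By Corollary 7, its greatest member $\mathbb N\oplus S$ is high. □

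**Remark 20.** The degree of a pad does not decide whether it works. The proof of Theorem 6 uses only property (2). The Dekker deficiency set $S$ of a one-one recursive enumeration has this property, as witnessed by the true stages, and then so has $\mathbb N\oplus S$. Every r.e. degree contains such a set [21]. Hence every r.e. degree, including that of $K$, contains a pad which witnesses neither (b) nor (c) of Theorem 19. We leave open a characterization of the individual r.e. sets which do.
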